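# Sharp Rates for Discrete Control of Uncertain Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy is lost when a continuous open-loop control is replaced by $d$ commands of equal duration, and the system that will execute them is unknown. The horizon is fixed, actions lie in a compact convex set, and the system is affine in the action with $r\ge2$ bounded derivatives. We give a randomized procedure that reads only the control. In any given system, its plan ends with high probability within $O(d^{-4r/(2r+1)})$ of where the control ends, whatever the dimension of the state. When the action set is a cube of dimension at least two, this rate is optimal, even for a planner that knows the distribution of the system. A plan that must serve all systems at once can achieve $O(d^{-(2-1/r)})$, and no larger exponent holds for all convex action sets. For $r=2$ the two exponents are $8/5$ and $3/2$.

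## Introduction

A planner for a physical system usually searches over short lists of commands, although the system could follow any continuous control signal. Often the planner does not know the system exactly either. Two examples show how these restrictions meet.

A rover receives a list of commands and then drives out of contact. Its response depends on the soil along the route, which is only roughly known. The list must work for whatever soil is there.

A batch of small robots is steered by one broadcast signal, updated at a fixed rate. The robots differ, and the same signal has to bring most or all of them to their targets.

Ieong, Lambert, Shoham and Brafman (2007) proposed a forward search for continuous states and actions under discrete control. It takes a depth bound $d$ as input and falls back on a partial plan when the bound is reached. They name uncertain outcomes as an important next step. To call any such search near-optimal under uncertainty, one must know how deep it has to go.

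We answer this question for open-loop plans with equally spaced commands, over a fixed horizon, in control-affine systems with $r\ge2$ bounded derivatives. The table gives the error in the final state, relative to an arbitrary continuous control, for actions in $\mathbb R^m$.

| Guarantee | Upper bound, any compact convex action set | Lower bound |
|---|---|---|
| With fixed probability | $O(d^{-4r/(2r+1)})$ | $\Omega(d^{-4r/(2r+1)})$ for the cube, $m\ge2$ |
| In every system at once | $O(d^{-(2-1/r)})$ | $\Omega(d^{-(2-1/r)-2/(m-2)})$ for the simplex, even $m\ge4$ |

For cubes with $m\ge2$, the worst-case depth needed for accuracy $\epsilon$ with fixed probability is therefore $\Theta(\epsilon^{-(2r+1)/(4r)})$. For simplices of large dimension, certainty costs polynomially more commands than high probability.

Earlier work comes from two areas: the discretization of control systems, and planning without feedback.

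In the first area, first-order accuracy is classical (Dontchev & Farkhi 1989). For control-affine systems it is obtained by averaging the control over each time step, which needs no model. Veliov (1997; 2010) obtained higher orders, including $3/2$ and $2$, for the reachable set of a known system under structural conditions such as commuting control fields. Krastanov and Veliov (2010) constructed second-order approximations for two non-commuting fields. Other high-order schemes use iterated integrals of the input, or auxiliary inputs that may leave the action set (Grüne & Kloeden 2001; Živanović Gonzalez *et al.* 2020). For an admissible plan that must serve a whole class of non-commuting systems, and an arbitrary control, we know of no earlier bound beyond first order.

In the second area, conformant planning seeks one action sequence for many possible worlds, mostly in discrete domains (Smith & Weld 1998; Domshlak & Hoffmann 2007). Ensemble control asks when one signal can steer a family of continuous systems (Becker & Bretl 2012; Agrachev, Baryshnikov & Sarychev 2016). Our question is how many commands can replace such a signal.

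We use several known tools. Expansions in iterated integrals and areas come from Fliess (1981) and Lyons (1998). Steering by small loops is standard in nonholonomic planning (Murray & Sastry 1993), and hat-function averaging is standard in numerical analysis (Carstensen 1999). We combine plans by necklace splitting (Alon 1987). Cancelling independent local errors, and testing with random bumps, follow Bakhvalov's (1959) treatment of Monte Carlo integration.

The next two sections give the model and the procedure. The guarantees and their proofs follow, and we end with the questions left open.

## Model & Terminology

**Definition 1.** A *model* $M$ consists of a dimension $n$, vector fields $f_0,\dots,f_m:\mathbb R^n\to\mathbb R^n$, and a starting state $x_0$. Given an action set $\mathcal A\subset\mathbb R^m$, a *control* is a measurable map $u=(u_0,\dots,u_m):[0,1]\to\{1\}\times\mathcal A$. Its trajectory solves
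$$\dot x=\sum_{i=0}^m u_i(t)f_i(x),\qquad x(0)=x_0 .$$
We write $x_M(u)$ for the final state $x(1)$. ◁

A running cost that is smooth in the state and affine in the action can be included as a state coordinate. So can a clock.

**Definition 2.** Let $h=1/d$, and divide $[0,1]$ into $d$ *slots* of length $h$. A *plan* of length $d$ is a control that is constant on each slot. The *error* of a plan $v$ relative to a control $u$ is
$$\mathrm{err}_M(u,v)=|x_M(v)-x_M(u)|,$$
where $|\cdot|$ is the Euclidean norm. A *prior* is a probability distribution on models. ◁

**Assumption 1.** The set $\mathcal A\subseteq[-1,1]^m$ is compact and convex. ◁

**Assumption 2 (Smoothness).** For a fixed integer $r\ge2$, every $f_i$ is $C^r$, and its derivatives of orders $0,\dots,r$ have operator norm at most $1$ everywhere. ◁

Both assumptions hold throughout. Constants written $C$, $c$ or $O(\cdot)$ depend only on $m$ and $r$, and never on $n$.

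For vectors $a,b$, write $a\wedge b=ab^{\top}-ba^{\top}$.

**Definition 3.** The *offset* and the *area defect* of a control $v$ relative to $u$ are
$$z(t)=\int_0^t(v-u),\qquad D(t)=\int_0^t z\wedge\left(u+\tfrac12z'\right).$$
Neither depends on the model. ◁

## Algorithm

When the offset is small, the error is essentially a weighted integral of the area defect. Averaging a control keeps the offset small but erases area. The algorithm restores the area with small loops, which it builds from values the control itself takes, so that every command stays in $\mathcal A$.

**Main Algorithm** Compress$(u,d,J)$

```
split the d slots into J windows of ⌊d/J⌋ or ⌈d/J⌉ consecutive slots
for each window, independently do
    ⟨ 1. average the control ⟩
    ⟨ 2. assign the lost area to slots ⟩
    ⟨ 3. build plans that restore the area on average ⟩
    ⟨ 4. splice these plans at random ⟩
end for
return the concatenation of the results
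```

Inside a window we measure time in slots. The window is then $[0,\ell]$, and slot $k$ is $(k-1,k]$. Offsets and area defects start from zero at the beginning of the window. Put $p=m+1$.

### Averaging

**⟨ 1. average the control ⟩**

Let $b_1,\dots,b_\ell$ be the hat functions at the slot midpoints. Thus $b_k$ is $1$ at $k-\frac12$, is $0$ at the other midpoints, is linear between midpoints, and is constant on the two outer half-slots. These functions satisfy
$$\sum_kb_k=1,\qquad \int b_k=1,\qquad \sum_k(k-\tfrac12)b_k(\tau)=\tau\quad\text{for }\tau\in[\tfrac12,\ell-\tfrac12].\tag{1}$$
For $t$ in slot $k$, set
$$\kappa(t,\tau)=b_k(\tau),\qquad \zeta(t,\tau)=\int_0^t\kappa(t',\tau)\,dt'-\mathbf 1[\tau\le t].$$
The averaged plan and its offset are
$$\bar v(t)=\int\kappa(t,\tau)u(\tau)\,d\tau,\qquad \bar z(t)=\int\zeta(t,\tau)u(\tau)\,d\tau .$$
Call its area defect $\bar D$.

**⟨ 2. assign the lost area to slots ⟩**

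With $y=(u+\bar v)/2$, define
$$\Psi(\tau)=\int\zeta(t,\tau)y(t)\,dt-\tfrac12\bar z(\tau)-\tfrac12\int\kappa(t,\tau)\bar z(t)\,dt .$$
Let $\mu_k=6b_kb_{k+1}$ for $k<\ell$, and $\mu_\ell=b_\ell$. Each $\mu_k$ has integral $1$. Set
$$c_k=\int(b_1+\dots+b_k)\Psi,\qquad q_k=b_k\Psi-c_k\mu_k+c_{k-1}\mu_{k-1},\qquad N_k=p\int u\,q_k^{\top},$$
where the last term of $q_1$ is zero. The $p\times p$ matrix $N_k$ is the share of lost area assigned to slot $k$.

### Restoring the area

**⟨ 3. build plans that restore the area on average ⟩**

Let $W_0=RI$, where $I$ is the $p\times p$ identity and $R$ is a large constant. For $k=1,\dots,\ell$, find $\Lambda_k$ of norm at most $2/R$ with
$$\Lambda_k=\left(W_{k-1}+\tfrac12N_k\Lambda_k\right)^{-\top},\qquad\text{and set}\quad W_k=W_{k-1}+N_k\Lambda_k.\tag{2}$$
For each coordinate vector $e_i$ and each sign, form the plan equal to $\bar v\pm N_k\Lambda_ke_i$ on slot $k$. Number these plans $v_\nu$, with $\nu$ taken modulo $2p$. Write $z_\nu$ and $D_\nu$ for their offsets and area defects.

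**⟨ 4. splice these plans at random ⟩**

The *weights* of a window are the iterated integrals of $u$ of length at most $r-2$. In the original time scale, for a window starting at $t_0$, they are
$$P_\emptyset=1,\qquad P_{iw}(t)=\int_{t_0}^tu_iP_w .$$
There are $O(1)$ weights, each with absolute value and total variation at most $1$. We regard them as functions on $[0,\ell]$. For a weight $P$ and an offset $z$, put
$$\Gamma_P(t)=\int_0^tPu,\qquad G_P[z]=\left(\Gamma_P+\tfrac12Pz\right)\wedge z' .$$

Alon (1987) proved that, given $K$ atomless probability measures on an interval, $(q-1)K$ cuts suffice to divide it into $q$ sets that each have measure $1/q$ under all of them. Apply this with $q=2p$ to the normalized positive and negative parts of the entries of all $z_\nu'$ and $G_P[z_\nu]$. With $O(1)$ cuts we obtain sets $E_0,\dots,E_{2p-1}$, each carrying a fraction $1/(2p)$ of the integral of each of these functions.

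Draw $\omega$ uniformly modulo $2p$, and follow $v_{\nu+\omega}$ on $E_\nu$. In each slot containing a cut, replace the result by its average over the slot.

## Formal guarantees

Write $\alpha=4r/(2r+1)$. Under Assumptions 1 and 2 we prove the following.

**Theorem 1.** *Let $u$ be any control, and let $v$ be the output of Main Algorithm with $J=\lceil d^{2/(2r+1)}\rceil$. For every model $M$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{err}_M(u,v)\le C\sqrt{\log(2/\delta)}\;d^{-\alpha}.$$

**Theorem 2.** *Let $\mathcal A=[-1,1]^m$ with $m\ge2$. For every $d$ there are a control $u$ and a prior on three-dimensional models such that, for every plan $v$ of length $d$ and every $\delta\in(0,1)$,*
$$\Pr_M\left[\mathrm{err}_M(u,v)\le c\,\delta\,d^{-\alpha}\right]\le\delta .$$

**Theorem 3.** *For any control $u$, every output $v$ of Main Algorithm with $J=\lceil d^{1/r}\rceil$ satisfies*
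$$\sup_M\mathrm{err}_M(u,v)\le C\,d^{-(2-1/r)}.$$

**Theorem 4.** *Let $m\ge4$ be even, and let $\mathcal A=\{a\in\mathbb R^m:a\ge0,\ \sum_ia_i=1\}$. For all large $d$ there is a control $u$ such that every plan $v$ of length $d$ satisfies*
$$\sup_M\mathrm{err}_M(u,v)\ge c\,d^{-(2-1/r)-2/(m-2)}.$$

**Corollary 1.** *Let $\mathcal A=[-1,1]^m$ with $m\ge2$, and fix $\delta\in(0,\frac12)$. Consider the least $d$ such that, for every prior and every control, some plan of length $d$ has error at most $\epsilon$ with probability at least $1-\delta$. As $\epsilon\to0$, this $d$ is $\Theta(\epsilon^{-1/\alpha})$, with constants that also depend on $\delta$.*

To see what this means for search, suppose some continuous control reaches the goal within a cost budget with probability $\theta$. Then a plan of the stated depth ends within $\epsilon$ of the goal, at most $\epsilon$ over budget, with probability at least $\theta-\delta$. Conversely, translate each model of Theorem 2 so that $u$ ends at the origin. A continuous control then reaches the origin surely, while a plan needs depth $\Omega(\epsilon^{-1/\alpha})$ to come within $\epsilon$ of it more often than not.

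### Upper bounds

The first lemma expresses the error through the area defect. Its proof is in the Appendix.

**Lemma 1.** *For every model $M$ and control $u$ there are functions $B_{ij}:[0,1]\to\mathbb R^n$, with norm and Lipschitz constant $O(1)$, such that:*

*(a) If a control $v$ has $z(1)=0$ and $\sup|z|\le\rho$, then*
$$x_M(v)-x_M(u)=\sum_{i<j}\int_0^1B_{ij}\,dD_{ij}+O(\rho^2).$$

*(b) On a window of length $H$, each $B_{ij}$ is within $O(H^{r-1})$ of a linear combination of the weights with vector coefficients of norm $O(1)$.*

The next three lemmas follow the algorithm through one window, with time measured in slots.

**Lemma 2.** *We have $\bar z=O(1)$ and $\bar z(\ell)=0$. Moreover, for all $k$ and $j$,*
$$\int q_k=0,\qquad |q_k|\le Cb_k,\qquad \sum_{k\le j}N_k=p\bar D(j)+O(1).$$

*Proof.* Both $\kappa$ and $\zeta$ are bounded by $1$ and vanish when $|t-\tau|>\frac32$. Also $\zeta(\ell,\cdot)=0$. This gives the claims about $\bar z$.

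By (1), for $\tau\in[\frac12,\ell-\frac12]$,
$$\int_0^\ell\zeta(t,\tau)\,dt=\tau-\sum_k(k-\tfrac12)b_k(\tau)=0 .$$
So $\int_0^t\zeta(t',\tau)\,dt'$ vanishes unless $\tau$ is within $\frac32$ of $t$ or within $\frac12$ of an endpoint. Hence
$$\int_0^t\bar z=O(1).\tag{3}$$

By definition, $\bar D(t)=\int_0^t(\bar zy^{\top}-y\bar z^{\top})$. In each product, express the left factor through $u$ and exchange the integrals. The kernels vanish away from the diagonal, so moving the cutoff $t$ from one variable to the other costs $O(1)$. We obtain
$$\bar D(t)=\int_0^tu\,\Psi^{\top}+O(1).\tag{4}$$

Now read row $0$ of (4). Since $u_0=y_0=1$ and $\bar z_0=0$, it says $-\int_0^t\bar z=\int_0^t\Psi+O(1)$. By (3), $\Psi$ has a bounded primitive. As $\Psi$ is also bounded, $c_k=O(1)$.

It follows that $|q_k|\le Cb_k$, because $\mu_k,\mu_{k-1}\le6b_k$. Next, $\int q_k=(c_k-c_{k-1})-c_k+c_{k-1}=0$. Finally,
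$$\sum_{k\le j}q_k=(b_1+\dots+b_j)\Psi-c_j\mu_j,$$
so the last claim follows from (4). □

**Lemma 3.** *For a sufficiently large constant $R$, equation (2) is solvable at every step, and the $v_\nu$ take values in $\{1\}\times\mathcal A$. Their offsets are $O(1)$, and*
$$\frac1{2p}\sum_\nu z_\nu=\bar z,\qquad \frac1{2p}\sum_\nu D_\nu(t)=O(1)\quad\text{for all }t .$$

*Proof.* The matrix $\bar D$ is antisymmetric. By Lemma 2, some constant $K$ therefore bounds the operator norms of all $N_k$ and all sums $\sum_{k\le j}(N_k+N_k^{\top})$. Take $R^2\ge8K$. We show by induction that
$$W_jW_j^{\top}=R^2I+\sum_{k\le j}(N_k+N_k^{\top}).\tag{5}$$

If (5) holds for $j=k-1$, the singular values of $W_{k-1}$ lie in $[0.9R,1.1R]$. For $\|\Lambda\|\le2/R$ we have $\|\frac12N_k\Lambda\|\le R/8$. The continuous map $\Lambda\mapsto(W_{k-1}+\frac12N_k\Lambda)^{-\top}$ thus sends this ball into itself, and has a fixed point $\Lambda_k$ by Brouwer's theorem. Equation (2) then gives
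$$(W_k-W_{k-1})\left(\frac{W_k+W_{k-1}}2\right)^{\top}=N_k.\tag{6}$$
Adding (6) to its transpose proves (5) for $j=k$.

On slot $k$, the value of a plan $v_\nu$ is
$$\int u(\tau)\left[b_k(\tau)\pm p\,q_k(\tau)^{\top}\Lambda_ke_i\right]d\tau .$$
By Lemma 2, the bracket has integral $1$ and is nonnegative once $R$ is large enough. The value is thus an average of values of $u$, and lies in $\{1\}\times\mathcal A$.

Interpolate $W$ linearly between integers, and let $w_i=(W-W_0)e_i$. The offsets are $\bar z\pm w_i$. They are bounded by (5), and their mean is $\bar z$. In the mean area defect, terms linear in $w_i$ cancel. The left side of (6) equals $\int W'W^{\top}$ over slot $k$, so
$$\frac1{2p}\sum_\nu D_\nu(j)=\bar D(j)+\frac1{2p}\sum_i\int_0^jw_i\wedge w_i'=\bar D(j)+\frac1{2p}\sum_{k\le j}(N_k^{\top}-N_k)+O(1).$$
This is $O(1)$ by Lemma 2. Between consecutive integers each $D_\nu$ changes by $O(1)$. □

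**Lemma 4.** *The random plan produced by Step 4 satisfies:*

*(a) $z=O(1)$ and $z(\ell)=0$, for every $\omega$;*

*(b) $\int_0^\ell P\,dD=O(1)$, for every weight $P$ and every $\omega$;*

*(c) $\mathbb E\,D(t)=O(1)$, for every $t$.*

*Proof.* Averaging over a slot keeps the control admissible and does not change the offset outside that slot. Only $O(1)$ slots are averaged, so it suffices to prove the claims before averaging.

(a) On each of the $O(1)$ intervals between cuts, $z$ equals some $z_\nu$ plus a constant. These constants are $O(1)$ by induction over the cuts. Equal splitting gives $z(\ell)=\frac1{2p}\sum_\nu z_\nu(\ell)=0$.

(b) For any offset, integration by parts gives
$$\int_0^\ell P\,dD=z(\ell)\wedge\Gamma_P(\ell)+\int_0^\ell G_P[z].\tag{7}$$
Average (7) over the plans $v_\nu$. The boundary term vanishes. The left side is $O(1)$, by Lemma 3 and integration by parts. So the mean of the integrals $\int G_P[z_\nu]$ is $O(1)$.

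For the spliced control, equal splitting shows that $\int G_P[z]$ equals this mean plus one term $\frac12a\wedge\int P\,dz_\nu$ for each interval between cuts, where $a$ is the constant from (a). Each such term is $O(1)$ by parts. Now apply (7) with $z(\ell)=0$.

(c) At each time, the plan being followed is uniform among the $v_\nu$. Hence $\mathbb Ez=\bar z$, and $\mathbb E\int_0^tz\wedge u$ is the mean of the $\int_0^tz_\nu\wedge u$. Likewise, $\mathbb E\int_0^tz\wedge z'$ is the mean of the $\int_0^tz_\nu\wedge z_\nu'$, up to $O(1)$ from the constants. Lemma 3 finishes the proof. □

*Proof (Theorem 3).* Return to the original time scale, which multiplies offsets by $h$ and area defects by $h^2$. By Lemma 4(a), the full plan has offset $O(h)$, vanishing at all window boundaries. Fix a model. By Lemma 1(a),
$$x_M(v)-x_M(u)=\sum_IX_I+O(h^2),\qquad X_I=\sum_{i<j}\int_IB_{ij}\,dD_{ij},$$
where $I$ ranges over the windows. A window has length $H\le2/J$, and $D$ has total variation $O(hH)$ on it. Lemmas 1(b) and 4(b) give
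$$|X_I|\le C\left(h^2+hJ^{-r}\right).\tag{8}$$
The error is therefore $O(Jh^2+hJ^{1-r})$. For $J=\lceil d^{1/r}\rceil$, this is $O(d^{-2+1/r})$. □

*Proof (Theorem 1).* The vectors $X_I$ are independent. Since the $B_{ij}$ are deterministic, bounded and Lipschitz, Lemma 4(c) and integration by parts give $\mathbb EX_I=O(h^2)$.

Let $Y=\sum_I(X_I-\mathbb EX_I)$, and let $b$ be twice the bound in (8). Then $\mathbb E|Y|\le b\sqrt J$, and changing one window changes $|Y|$ by at most $2b$. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr\left[|Y|>b\sqrt J+\lambda\right]\le e^{-\lambda^2/(2Jb^2)}.$$
With probability at least $1-\delta$, the error is thus at most
$$C\sqrt{\log(2/\delta)}\left(Jh^2+hJ^{1/2-r}\right).$$
For the stated $J$, both terms are $O(d^{-\alpha})$. □

### Lower bounds

The hard controls lose area whenever they are forced onto the slots. A plan can recover the area only by building up offsets, and an unknown model can detect those offsets.

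Write $\gamma(t)=\int_0^tu$. A *test* is a functional
$$T(u)=\beta\int_0^1\gamma_a\,d\gamma_b+\sum_{i=1}^m\lambda_i\gamma_i(1)+\sum_{i=1}^m\int_0^1\psi_i\gamma_i\,dt .$$
Here $1\le a,b\le m$ and $|\beta|,|\lambda_i|\le1$. Each $\psi_i$ is smooth and supported in $[0,1]$, with derivatives of orders $0,\dots,r-1$ bounded by $1$.

**Lemma 5.** *For every test $T$ there is a three-dimensional model $M$ with $\mathrm{err}_M(u,v)\ge c\,|T(v)-T(u)|$ for all $u,v$.*

*Proof.* Let $\chi$ be a fixed smooth function of compact support that is the identity on $[-1,1]$. Put $\varphi_i(t)=\lambda_i+\int_t^1\psi_i$. Start at the origin and set
$$\dot x_1=\tfrac12,\qquad \dot x_2=\tfrac12u_a,\qquad \dot x_3=c\Big(\beta\chi(2x_2)u_b+\sum_i\varphi_i(2x_1)u_i\Big).$$
Assumption 2 holds for small $c$. Integration by parts gives $x_3(1)=cT(u)$. □

Let $\Delta_{ab}$ denote the change in $\int\gamma_a\,d\gamma_b$ when $u$ is replaced by $v$.

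Fix a smooth nonzero $\psi\ge0$ supported in $(0,1)$, with derivatives of orders $0,\dots,r-1$ bounded by $1$. For an interval $I\subseteq[0,1]$ with left endpoint $t_I$, let $\psi_I(t)=|I|^{r-1}\psi((t-t_I)/|I|)$. Then
$$\int\psi_Iz_i=c_0|I|^r\langle z_i\rangle_I,\tag{9}$$
where $c_0=\int\psi$ and $\langle z_i\rangle_I$ is a weighted average of $z_i$ over $I$. Any combination of the $\psi_I$ over non-overlapping intervals, with coefficients in $[-1,1]$, may be used in a test.

*Proof (Theorem 2).* We use only action coordinates $1$ and $2$, and write $a\times b=a_1b_2-a_2b_1$. Let $L$ be the largest odd integer at most $d^{(2r-1)/(2r+1)}$. Put $H=Lh$ and $J=\lfloor1/H\rfloor$.

*The control.* Let $\pi(t)$ start at $(H/2,-H/2)$ and circle the diamond $|\pi_1|+|\pi_2|=H$ with velocity
$$u=(-\operatorname{sign}\pi_2,\ \operatorname{sign}\pi_1).$$
It turns at the times $(k-\frac12)H$. These are slot midpoints, since $L$ is odd. For every plan $v$,
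$$\pi\times z'=-|\pi_1||z_2'|-|\pi_2||z_1'| .$$
Integration by parts gives
$$\Delta_{12}=\int_0^1\left(\pi+\tfrac12z\right)\times z'\,dt+O(|z(1)|).\tag{10}$$

*The loss at one turn.* Consider $[(k-1)H,kH]$ with $k\le J$. By rotational symmetry, suppose its corner is $(H,0)$. Then $\pi_2$ is the signed time from the turn. Also $u_2=1$ throughout, so $z_2$ is monotone.

Let $V=\int|z_1'|$ over this interval, and let $Z$ be the sum of $|z|$ at its two endpoints. In the middle slot $v_1$ is constant while $u_1$ changes sign, so $V\ge h$. Since $|z_1'|\le2$, we have $\int|\pi_2||z_1'|\ge V^2/8$. Moreover $|z_1|\le Z+V$, $|z_2|\le Z$ and $\int|z_2'|\le Z$. The interval therefore contributes at most
$$-\frac{V^2}8+ZV+\frac{Z^2}2\le-\frac{V^2}{16}+\frac92Z^2$$
to the integral in (10). The same bound holds on the leftover interval $[JH,1]$, where we use only $V\ge0$. Summing gives
$$\frac{Jh^2}{16}\le|\Delta_{12}|+C|z(1)|+C\sum_{k=1}^J|z(kH)|^2.\tag{11}$$

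*Detecting the offsets.* Let $I$ range over the intervals $[jH/2,(j+1)H/2]$ contained in $[0,1]$, and define
$$\sigma^2=\Delta_{12}^2+|z(1)|^2+\sum_I\sum_{i=1,2}\Big(\int\psi_Iz_i\Big)^2 .$$
Within time $H/2$ of $kH$, the control stays at one vertex of the square, so both $z_i$ are monotone. Hence $z_i(kH)$ lies between its averages over the two adjacent intervals $I$. If the right-hand interval does not fit in $[0,1]$, use $z_i(1)$ in place of that average.

By (9), the sum in (11) is $O(H^{-2r}\sigma^2)$. So (11) yields
$$\sigma\ge c\min\left\{Jh^2,\ h\sqrt J\,H^r\right\}.$$
Since $H=\Theta(d^{-2/(2r+1)})$ and $J=\Theta(1/H)$, we get $\sigma\ge c\,d^{-\alpha}$ for every plan.

*The prior.* Take the test with $(a,b)=(1,2)$ in which $\beta,\lambda_1,\lambda_2$ and the coefficients of the $\psi_I$ in $\psi_1,\psi_2$ are independent and uniform on $[-1,1]$. Then $T(v)-T(u)$ is a linear form in these variables, whose coefficient vector has norm $\sigma$.

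Every hyperplane section of a cube of unit side has volume at most $\sqrt2$ (Ball 1986). The linear form therefore has density at most $1/(\sqrt2\sigma)$, and
$$\Pr\left[|T(v)-T(u)|\le\delta\sigma/\sqrt2\right]\le\delta .$$
Lemma 5 turns this random test into the required prior. □

*Proof (Corollary 1).* Average Theorem 1 over the prior. Some output of the algorithm then meets the error bound with probability at least $1-\delta$ over the model. For the lower bound, apply Theorem 2 with $\delta=\frac12$. □

In that example, a plan could recover a lot of area with one large offset, because area is quadratic in the offset. The next construction limits this by using many time scales.

*Proof (Theorem 4).* Measure time in slots, so that the horizon is $[0,d]$. Call the vertices of the simplex *letters*, and call $\int_Iv_i$ the *mass* of letter $i$ in $I$.

*The control.* Let $g=m/2-1$, and let $Q$ be the largest even integer with $Q^g\le d^{1-1/r}$. The number $L=1+Q+\dots+Q^g$ is odd and is $\Theta(d^{1-1/r})$. The control has period $L$. In each period it plays letters $1,\dots,m$ in order, for durations
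$$(S_1,\dots,S_m)=\tfrac12\left(Q^g,\dots,Q,1,1,Q,\dots,Q^g\right).$$
There are $J=\lfloor d/L\rfloor=\Theta(d^{1/r})$ full periods. In period $k$, let $s_k$ and $s_k'$ be the midpoints of the first and last letters. Let $t_k$ be the midpoint of the period, which is a slot midpoint. Put $s_0'=0$.

Fix a plan, and let $Eh^2$ be the supremum of $|T(v)-T(u)|$ over all tests. We may assume $E<d$. By (9) and $d^{r-1}=\Theta(L^r)$, in slot units we have
$$|\Delta_{ab}|\le E,\qquad |z_i(d)|\le E/d<1,\qquad \sum_I|I|^r|\langle z_i\rangle_I|=O(EL^r)\tag{12}$$
for every family of non-overlapping intervals.

*Offsets are small.* We claim that
$$\sum_{k\le J}|z_i(s_k)|=O(E),\qquad \sum_{k\le J}z_i(s_k)^2=O(S_iE\log d),\tag{13}$$
and likewise at the points $s_k'$.

Within $L/8$ of $s_k$ the control is a single letter, so $z_i$ is monotone. Thus $z_i(s_k)$ lies between its averages on the two sides, and the first bound follows from (12).

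For the second bound, $v_i\ge0$ implies
$$z_i(t')\ge z_i(t)-S_i\left(1+\frac{t'-t}L\right)\qquad\text{for }t'\ge t .$$
Let $y\ge4S_i$ and $K=y/(4S_i)$. If $z_i(s_k)\ge y$, then $z_i\ge y/2$ on $[s_k,s_k+KL]$. If $z_i(s_k)\le-y$, then $z_i\le-y/2$ on $[s_k-KL,s_k]$. These intervals lie in $[0,d]$, because $|z_i|<1\le y/2$ at both ends of the horizon.

Suppose $N$ of the points have $|z_i(s_k)|\ge y$. We can select at least $N/(3K)$ of them whose intervals are disjoint. Then (12) gives $NK^{r-1}y=O(E)$, so $N=O(S_iE/y^2)$. Sum over dyadic $y$ between $4S_i$ and $d$, and use the first bound for values below $4S_i$. This proves (13).

*Letters are rarely out of order.* Fix consecutive letters $a$ and $b=a+1$. Cut $[0,d]$ at the points $s_k'$ if $a\le m/2$, and at the points $s_k$ otherwise. In each resulting interval, $u$ plays all of its letter $a$ before its letter $b$. For the plan, define the *inversion* in the $j$-th interval $I_j$ as
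$$\mathrm{inv}_j=\iint_{t<t',\ t,t'\in I_j}v_b(t)\,v_a(t')\,dt\,dt' .$$

Let $\xi_j$ and $\eta_j$ be the values of $z_a$ and $z_b$ at the right end of $I_j$, with $\eta_0=0$. Let $A_j$ be the value of $\gamma_a$ there, and let $y_j=\int_{I_j}u_b\le S_b$. Then
$$\Delta_{ab}=\sum_j\Big[(A_j+\xi_j)(y_j+\eta_j-\eta_{j-1})-A_jy_j-\mathrm{inv}_j\Big].$$
The increments of $A_j$ are at most $S_a$. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_j\mathrm{inv}_j\le|\Delta_{ab}|+d\,|z_b(d)|+S_b\sum_j|\xi_j|+S_a\sum_j|\eta_j|+2\Big(\sum_j\xi_j^2\sum_j\eta_j^2\Big)^{1/2}.$$
Consecutive durations differ by a factor of at most $Q$. By (12) and (13),
$$\sum_j\frac{\mathrm{inv}_j}{\min(S_a,S_b)}=O(EQ\log d).\tag{14}$$

*Every period contributes.* For $1\le k<J$, let $F_k$ be the sum of:

- the values $|z_i|$ at $s_{k-1}',s_k,s_k',s_{k+1}$, over all letters $i$;
- the terms of (14) for the interval containing $t_k$, over all consecutive pairs.

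By (13) and (14), $\sum_kF_k=O(EQ\log d)$. Put $\theta=1/(4m)$. We show that $F_k>\theta^2$. Suppose otherwise.

Call letters $1,\dots,m/2$ *early*, and the others *late*. Let $\mu^+$ be the total mass of early letters in $[t_k,s_k']$, and $\mu^-$ the total mass of late letters in $[s_k,t_k]$. The plan is constant on the slot centered at $t_k$, so $\mu^++\mu^-\ge\frac12$. The corresponding masses of $u$ are zero, and $\sum_iz_i=0$. Hence
$$\mu^+-\mu^-=\sum_{i\text{ early}}z_i(s_k')+\sum_{i\text{ late}}z_i(s_k),$$
which is at most $\theta^2$ in absolute value. So $\mu^\pm\ge\frac18$. In particular, some early letter $a$ has mass at least $\theta$ in $[t_k,s_k']$.

If $a<m/2$, the same is true of $a+1$. Indeed, the inversion of this pair is at most $\theta^2S_{a+1}$, so letter $a+1$ has mass at most $\theta S_{a+1}$ in $[s_{k-1}',t_k]$. Its mass in $[s_{k-1}',s_k']$ is at least $S_{a+1}-\theta^2$. Since $S_{a+1}\ge\frac12$, at least $\theta$ remains for $[t_k,s_k']$.

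By induction, letter $m/2$ has mass at least $\theta$ in $[t_k,s_k']$. The mirror argument on $[s_k,s_{k+1}]$ shows that letter $m/2+1$ has mass at least $\theta$ in $[s_k,t_k]$. The central pair then contributes at least $2\theta^2$ to $F_k$, a contradiction.

It follows that $J=O(EQ\log d)$. Since $Q\log d=O(d^{1/g})$, we get $E\ge c\,d^{1/r-1/g}$. Lemma 5 completes the proof. □

## Concluding Remarks

For uncertain control-affine systems with $r\ge2$ bounded derivatives and a cube of actions of dimension at least two, we have determined the order of the number of equally spaced commands needed to match any continuous control with fixed probability. We have also found the best exponent, valid for all convex action sets, when the match must hold in every model. The two requirements provably differ on simplices with even $m>2+2r(2r+1)$.

The lower bounds are worst-case statements, and the hard controls and models depend on $d$. The condition $m\ge2$ is necessary. For $m=1$ the only nonzero entries of the area defect are $\pm\int z_1$, so Step 1 with a single window gives error $O(d^{-2})$ in every model, by (3) and Lemma 1.

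For a fixed cube, the best exponent for all models at once lies between $2-1/r$ and $4r/(2r+1)$, and we have not determined it. Our results bound the depth of a search and make no claim about optimal running time. Commands of variable duration, hard obstacles, and feedback between commands are outside the model.

## Appendix

*Proof (Lemma 1).* Write $\partial f$ for the Jacobian of $f$, and $[f,g]=\partial g\,f-\partial f\,g$. Let $x$ be the trajectory of $u$, and let $\Phi$ solve
$$\Phi'=-\Phi\sum_iu_i\,\partial f_i(x),\qquad \Phi(1)=I .$$
Both $\Phi$ and $\Phi^{-1}$ have norm $O(1)$. For a vector field $g$, put $\hat g(t)=\Phi(t)g(x(t))$. If $g$ is $C^1$, then
$$\hat g'=\sum_iu_i\,\widehat{[f_i,g]}.\tag{15}$$
Define $B_{ij}=\widehat{[f_i,f_j]}$. By Assumption 2, brackets of at most $r+1$ of the fields are $O(1)$. So the $B_{ij}$ are bounded and, by (15), Lipschitz.

(b) Apply the integral form of (15) to $B_{ij}$ from the start of the window, $r-1$ times in succession. The result is a combination of the weights with bounded coefficients, plus $O(1)$ iterated integrals of depth $r-1$ with bounded integrands. The latter are $O(H^{r-1})$.

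(a) We may assume $\rho=O(1)$. Let $\tilde x$ be the trajectory of $v$. Then
$$\tilde x(t)-x(t)=\sum_j\int_0^tv_j\big(f_j(\tilde x)-f_j(x)\big)+\sum_j\int_0^tf_j(x)\,dz_j .$$
The second sum is $O(\rho)$ by parts. Gronwall's inequality gives $\tilde x-x=O(\rho)$.

Put $\xi=\Phi(\tilde x-x)$ and $A_j=\Phi\,\partial f_j(x)\,\Phi^{-1}$. The $A_j$ and $\hat f_j$ are bounded and Lipschitz. By Taylor's formula,
$$\xi'=\sum_jz_j'\big(\hat f_j+A_j\xi\big)+O(\rho^2).$$
The function $\eta=\xi-\sum_i\hat f_iz_i$ has $\eta(0)=0$ and $\eta'=O(\rho)$. Integration by parts therefore gives $\int A_j\eta\,dz_j=O(\rho^2)$, and so
$$\xi(1)=\sum_j\int\hat f_j\,dz_j+\sum_{i,j}\int A_j\hat f_i\,z_i\,dz_j+O(\rho^2).$$

Since $z(0)=z(1)=0$, equation (15) and the antisymmetry of $B$ turn the first sum into $\sum_{i,j}\int B_{ij}z_iu_j$.

In the second sum, the part of $A_j\hat f_i$ that is symmetric in $(i,j)$ multiplies $\frac12d(z_iz_j)$, and contributes $O(\rho^2)$ by parts. The antisymmetric part is $\frac12B_{ij}$. Hence
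$$\xi(1)=\sum_{i,j}\int B_{ij}\,z_i\left(u_j+\tfrac12z_j'\right)dt+O(\rho^2)=\sum_{i<j}\int B_{ij}\,dD_{ij}+O(\rho^2).$$
Finally $\xi(1)=x_M(v)-x_M(u)$, because $\Phi(1)=I$. Every estimate uses only operator norms, so no constant depends on $n$. □
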